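\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A 7.75-Approximation for Scheduling MapReduce Jobs on Unrelated Map and Reduce Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the non-preemptive scheduling of MapReduce jobs on unrelated processors under the total weighted completion time objective. All jobs are available at time zero, each has any number of Map and Reduce tasks, and the two kinds of tasks use disjoint sets of processors. Fotakis, Milis, Zampetakis and Zois gave a $54$-approximation for this problem, which was later improved to $37.87$. We give a deterministic $7.75$-approximation. Its main component is a $3.875$-approximation for scheduling orders on unrelated processors, which improves the ratio $13.5$ of Correa, Skutella and Verschae. The ratio $7.75$ also holds with a data shuffle phase that runs on the Reduce processors, and it becomes $11.625$ when the shuffle runs on separate input processors. Finally, we show that every ratio below $4$ is NP-hard to achieve, even if the tasks are preassigned to processors. For preassigned tasks this bound is tight.
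\end{abstract}

\section{Introduction}

A job in a MapReduce system~\cite{DG04} runs in two stages. Its Map tasks may be processed in parallel, and once the last of them has ended, so may its Reduce tasks. When many jobs share a cluster, the scheduler has to choose a processor and a starting time for every task. Moseley et al.~\cite{MDKS11} cast this as a variant of the two-stage Flexible Flow Shop problem. Fotakis, Milis, Zampetakis and Zois~\cite{FMZZ13} treated the general version, with unrelated processors and many tasks per stage, and proved that the total weighted completion time can be approximated within a factor of $54$.

In this paper we lower that factor to $7.75$ and show that it cannot be lowered below $4$, unless $\mathrm{P}=\mathrm{NP}$.

\smallskip
\noindent{\bf Motivation.}
The running time of a task depends on where its data are stored, which is why unrelated processors are the natural model. The algorithms known for this model split the tasks into batches with geometrically growing deadlines and round a fractional assignment of each batch separately. This loses in two ways: a job waits for its whole batch, and every batch may add an extra task to every processor. Smaller batches reduce the first loss and increase the second. To avoid the trade-off, we need a rounding that controls the load of a processor at all deadlines at once.

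\smallskip
\noindent{\bf Related Work.}
Moseley et al.~\cite{MDKS11} obtained the ratio $12$ for identical processors, and $6$ for unrelated processors when each job has one task per stage. Chen et al.~\cite{CKL12} obtained the ratio $8$ for preassigned tasks. Besides the ratio $54$, Fotakis et al.~\cite{FMZZ13} proved the ratios $54$ and $81$ for two models of the data shuffle. A workshop version of their paper~\cite{FMZZ14} states the ratio $32+\epsilon$ for the problem without shuffle. Later, Fotakis, Milis, Papadigenopoulos, Vassalos and Zois~\cite{FMPVZ16} studied jobs with several rounds. For one round they gave the ratio $8$ on identical processors and $37.87$ on unrelated processors, whether or not the two stages share processors.

Without precedence constraints the problem is known as \emph{scheduling orders}. For unrelated processors, the best published ratio that we know of is the $27/2$ of Correa, Skutella and Verschae~\cite{CSV12}. Their algorithm builds on~\cite{HSSW97,ST93} and also handles release dates. Lindermayr, Liu and Megow~\cite{LLM25} obtained $10.874$ for related processors, and $2+\epsilon$ for unrelated processors with preemption. With preassigned tasks, scheduling orders is the concurrent open shop problem. It has a $2$-approximation~\cite{MQSSU10}, and every smaller ratio is NP-hard to achieve~\cite{SS13}, as was first shown under the Unique Games Conjecture~\cite{BK10}.

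Rounding an assignment while preserving the loads of all prefixes of the tasks is a question in discrepancy theory. For unrelated processors, Bansal, Rohwedder and Svensson~\cite{BRS22} conjectured that an error of a constant number of tasks suffices; see also~\cite{BLRT26}. We do not use this conjecture. If the size of a task does not depend on the processor, then upper bounds on all prefixes follow from the unsplittable flow theorem of Dinitz, Garg and Goemans~\cite{DGG99}. The link between such flows and scheduling is discussed in~\cite{TVZ23}.

\smallskip
\noindent{\bf Our Results.}
All our algorithms are deterministic and run in polynomial time. They assume that every job is available at time zero.

In Section~\ref{sec:mr} we give a $31/8$-approximation for scheduling orders on unrelated processors (Theorem~\ref{thm:tasks}). From it we derive our main result, a $31/4$-approximation for Map-Reduce scheduling with disjoint Map and Reduce processors (Theorem~\ref{thm:mr}). If the two stages share processors, the ratio is $31/2$. We then show that every ratio below $4$ is NP-hard to achieve (Theorem~\ref{thm:hard}), and that $4$ is attained for preassigned tasks on disjoint processors.

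The step from orders to MapReduce jobs is the merging procedure of~\cite{MDKS11,FMZZ13}. We apply it to one schedule of all tasks, rather than to one schedule per stage, so that it costs a factor of $2$ instead of $4$. Combined with~\cite{CSV12}, this observation alone gives the ratio $27$. The rest of the improvement comes from a new rounding. We solve an auxiliary LP whose dual gives every task a single \emph{demand}, valid on all processors that the task uses, and we round these demands by the method of~\cite{DGG99}. The auxiliary LP is designed so that little is lost when demands are converted back to processing times. Two of the ingredients have well-known precedents. Rescaling by dual prices is standard for generalized flows, and was used for makespan scheduling in~\cite{GMW07}. Our reweighting of the first LP solution is a form of filtering~\cite{LV92}.

In Section~\ref{sec:msr} we treat the two shuffle models of~\cite{FMZZ13}. The ratio improves from $54$ to $31/4$ when Shuffle tasks run on the Reduce processors, and from $81$ to $93/8$ when they run on separate input processors.

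\smallskip
\noindent{\bf Problem statement and notation.}
We are given a set $\mathcal J$ of jobs and a set $\mathcal P$ of processors, partitioned into Map processors $\mathcal P_{\mathcal M}$ and Reduce processors $\mathcal P_{\mathcal R}$. Job $j$ has a weight $w_j>0$, at least one Map task and at least one Reduce task. We write $j(k)$ for the job of task $k$. Task $k$ takes time $p_{ik}$ on processor $i$. As in~\cite{FMZZ13}, we take processing times to be positive integers. We write $p_{ik}=\infty$ if $k$ may not run on $i$, in particular if $i$ belongs to the other stage. Every task may run on some processor.

A schedule runs each task without interruption on one processor, and each processor runs one task at a time. No Reduce task may start before all Map tasks of its job have ended. The completion time $C_j$ is the time at which the last task of $j$ ends. The \emph{Map-Reduce scheduling problem} asks to minimize $\sum_j w_jC_j$, and $\OPT$ denotes the minimum. We write $\OPT_0$ for the minimum when the precedence constraints are dropped, so $\OPT_0\le\OPT$. Finally, $a^+=\max\{a,0\}$.

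\section{Map-Reduce scheduling problem}\label{sec:mr}

The algorithm has two steps. The first ignores the precedence constraints. It assigns all tasks to processors and gives each job $j$, and each of its tasks, a \emph{width} $\omega_j>0$. We call the widths \emph{valid} if, for every processor $i$ and every $T\ge0$, the tasks of width at most $T$ assigned to $i$ have total processing time at most $T$. The second step turns valid widths into a feasible schedule with $C_j\le2\omega_j$.

\subsection{Scheduling Map tasks and Reduce tasks together}

This subsection makes no distinction between the two stages, so it applies to any instance of scheduling orders. Put
\[
\eta=\tfrac1{1000},\qquad d_\ell=(1-\eta)^{-\ell},\qquad
\mathcal B=\{0,\tfrac15,\tfrac25,\dots,\tfrac{21}5\},\qquad r_b=\frac{b}{1+b}.
\]
Let $t_{\max}$ be the sum over all tasks of their largest finite processing time. Let $L_0$ be the least integer with $d_{L_0}\ge t_{\max}$, and let $L$ be the least integer with $d_L\ge\frac85d_{L_0}$.

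\smallskip
\noindent{\bf The relaxation.}
For $0\le t\le L_0$ with $p_{ik}\le d_t$, a variable $y_{ikt}\ge0$ indicates that task $k$ runs on processor $i$ and that its completion time rounds up to $d_t$. Let $\tau_{ikt}=d_t-p_{ik}/2$ be the corresponding midpoint, and let $\Theta=\{r_bd_\ell: b\in\mathcal B,\ 0\le\ell<L\}\cup\{d_L\}$.
\begin{alignat}{2}
LP_1:\quad&\text{minimize }\sum_j w_jC_j\quad\text{subject to}\notag\\
&\sum_{i,t}y_{ikt}=1,\qquad \sum_{i,t}d_t\,y_{ikt}\le C_{j(k)} &\qquad&\forall k,\label{eq:task}\\
&\sum_{k,t}y_{ikt}\,p_{ik}\,(T-\tau_{ikt})^+\le T^2/2 &&\forall i,\ T\in\Theta.\label{eq:par}
\end{alignat}
Constraints~\eqref{eq:par} are a form of Queyranne's inequalities~\cite{Q93}.

\begin{lemma}\label{le:lp1}
The value of $LP_1$ is at most $\OPT_0/(1-\eta)$.
\end{lemma}
\begin{proof}
Take a schedule of cost $\OPT_0$ without idle time. Its completion times lie in $[1,t_{\max}]$, and rounding each up to the next $d_t$ multiplies it by at most $1/(1-\eta)$. If task $k$ runs on $i$ during $[C-p_{ik},C]$ and $C\le d_t$, then
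\[
p_{ik}(T-\tau_{ikt})^+\le\int_{C-p_{ik}}^{C}(T-s)^+\,ds
\]
by convexity. The intervals on one processor are disjoint, so~\eqref{eq:par} holds.\qed
\end{proof}

Fix an optimal solution $(\bar y,\bar C)$. It satisfies $1\le\bar C_j\le d_{L_0}$. The \emph{class} of job $j$ is the least $\ell$ with $d_\ell\ge\frac85\bar C_j$. We denote it by $\ell(j)$, and we write $\ell(k)=\ell(j(k))$ for a task $k$. Then
\begin{equation}\label{eq:class}
1\le\ell(j)\le L\qquad\text{and}\qquad d_{\ell(j)}\le\tfrac85\,\bar C_j/(1-\eta).
\end{equation}

\smallskip
\noindent{\bf The auxiliary LP.}
Call a pair $(i,k)$ \emph{allowed} if $p_{ik}<d_{\ell(k)}$. Its \emph{padded size} is
\[
f_{ik}=p_{ik}\,\frac{d_{\ell(k)}-p_{ik}/2}{d_{\ell(k)}-p_{ik}}\ \ge\ p_{ik}.
\]
The second LP has a variable $x_{ik}\ge0$ for each allowed pair, and a free variable $D_{i\ell}$ for each processor $i$ and each $1\le\ell\le L$. We set $D_{i0}=0$ and abbreviate $z_{i\ell}=\frac38\sum_{k:\ell(k)=\ell}f_{ik}x_{ik}$.
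\begin{alignat}{2}
LP_2:\quad&\text{minimize }\sum_i D_{iL}\quad\text{subject to}\notag\\
&\sum_i x_{ik}=1&\quad&\forall k,\label{eq:assign}\\
&D_{i\ell}\ge z_{i\ell}+(1+\eta b)D_{i,\ell-1}-\tfrac12\eta\, b\,r_b\,d_{\ell-1}&&\forall i,\ \ell\ge1,\ b\in\mathcal B,\label{eq:debt}\\
&D_{iL}\le d_L/2&&\forall i.\label{eq:cap}
\end{alignat}
One may read $D_{i\ell}$ as a debt of processor $i$. Each class adds its load to the debt, and interest is charged at a rate that grows with the debt. We will see that the dual price of a processor can fall quickly only where much interest is charged. A falling price makes the rounding less accurate, but interest uses up capacity without being real work. The analysis sets these two effects against each other.

\begin{lemma}\label{le:lp2}
$LP_2$ has an optimal solution.
\end{lemma}
\begin{proof}
Constraints~\eqref{eq:debt} with $b=0$ give $D_{iL}\ge0$, so it suffices to find a feasible solution. By~\eqref{eq:task}, every task $k$ has
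\[
N_k:=\sum_i\sum_{t<\ell(k)}\bar y_{ikt}\Big(1-\frac{d_t}{d_{\ell(k)}}\Big)\ \ge\ 1-\frac{\bar C_{j(k)}}{d_{\ell(k)}}\ \ge\ \frac38 .
\]
Only allowed pairs occur in this sum. Define
\[
x_{ik}=\frac1{N_k}\sum_{t<\ell(k)}\bar y_{ikt}\Big(1-\frac{d_t}{d_{\ell(k)}}\Big),\qquad
D_{i\ell}=\sum_{k,t:\ t<\ell(k)\le\ell}\bar y_{ikt}\,p_{ik}\Big(1-\frac{\tau_{ikt}}{d_\ell}\Big).
\]
Then~\eqref{eq:assign} holds, and~\eqref{eq:cap} follows from~\eqref{eq:par} with $T=d_L$.

It remains to check~\eqref{eq:debt}. If $\ell(k)=\ell$ and $p_{ik}\le d_t<d_\ell$, then
\[
\frac{f_{ik}}{p_{ik}}=1+\frac{p_{ik}/2}{d_\ell-p_{ik}}\le1+\frac{p_{ik}/2}{d_\ell-d_t}=\frac{d_\ell-\tau_{ikt}}{d_\ell-d_t}.
\]
Since $N_k\ge\frac38$, the tasks of class $\ell$ therefore contribute at least $z_{i\ell}$ to $D_{i\ell}$. For the lower classes we use the identity
\[
\Big(1-\frac{\tau}{d_\ell}\Big)-(1+\eta b)\Big(1-\frac{\tau}{d_{\ell-1}}\Big)
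=-\frac{\eta(1+b)}{d_{\ell-1}}\,(r_bd_{\ell-1}-\tau).
\]
Together with~\eqref{eq:par} for $T=r_bd_{\ell-1}$, it gives
\[
D_{i\ell}-z_{i\ell}-(1+\eta b)D_{i,\ell-1}\ \ge\ -\frac{\eta(1+b)}{d_{\ell-1}}\cdot\frac{(r_bd_{\ell-1})^2}{2}=-\tfrac12\eta\,b\,r_b\,d_{\ell-1},
\]
which is~\eqref{eq:debt}.\qed
\end{proof}

\smallskip
\noindent{\bf Demands.}
From now on, $(x,D)$ is an optimal solution of $LP_2$. Let $\pi_k$, $\mu_{i\ell b}\ge0$ and $\nu_i\ge0$ be optimal dual multipliers for~\eqref{eq:assign}, \eqref{eq:debt} and~\eqref{eq:cap}. Define the \emph{price} $\lambda_{i\ell}=\sum_b\mu_{i\ell b}$. The dual constraints of the variables $D_{i\ell}$ are
\[
\lambda_{iL}=1+\nu_i,\qquad \lambda_{i,\ell-1}=\sum_b(1+\eta b)\,\mu_{i\ell b}\quad(2\le\ell\le L).
\]
Thus all prices are positive, and $\lambda_{i,\ell-1}=(1+\eta\beta_{i\ell})\lambda_{i\ell}$, where
\[
\beta_{i\ell}=\sum_b b\,\mu_{i\ell b}/\lambda_{i\ell}\ \in\ [0,\tfrac{21}5].
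\]
By complementary slackness, $\pi_k=\frac38f_{ik}\lambda_{i,\ell(k)}$ whenever $x_{ik}>0$. With $\gamma=1+\frac95\eta$, define the \emph{demand} $Y_k$ of task $k$ and the conversion factors $c_{i\ell}$ by
\[
Y_k=\tfrac83\,\pi_k\,\gamma^{-\ell(k)},\qquad c_{i\ell}=\gamma^{\ell}/\lambda_{i\ell}.
\]
These numbers are positive, and
\begin{equation}\label{eq:conv}
f_{ik}=c_{i,\ell(k)}Y_k\ \text{ if }x_{ik}>0,\qquad
\frac{c_{i\ell}}{c_{i,\ell-1}}=\gamma(1+\eta\beta_{i\ell})\ \text{ for }2\le\ell\le L.
\end{equation}

We round $x$ by the following lemma. It is the theorem of Dinitz, Garg and Goemans~\cite{DGG99} for a network with one path per processor. We include a short proof of this case.

\begin{lemma}[\cite{DGG99}]\label{le:dgg}
Let the tasks be linearly ordered and have demands $Y_k>0$, and let $x$ be a fractional assignment. In polynomial time we can assign each task $k$ to a processor $i$ with $x_{ik}>0$ so that the following holds. For every processor $i$, every initial segment $S$ of the order, and every set $A\subseteq S$ of tasks assigned to $i$,
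\[
\sum_{k\in A}Y_k\ \le\ \sum_{k\in S}Y_kx_{ik}+\max_{k\in A}Y_k,
\]
where the maximum over the empty set is $0$.
\end{lemma}
\begin{proof}
We modify $x$ in steps. Consider the bipartite graph of the pairs $(i,k)$ with $0<x_{ik}<1$. No task has degree one in it. The \emph{load} of $(i,S)$ is the current value of $\sum_{k\in S}Y_kx_{ik}$. Call $(i,S)$ \emph{open} if $i$ has at least two neighbors in $S$. Each step changes $x$ only on edges, removes at least one edge, and does not increase the load of any open pair.

If some processor has exactly one neighbor, we assign that task to it entirely. Only loads of this processor increase, and it is in no open pair.

Otherwise we walk in the graph without ever returning along the edge just used. We always leave a processor towards one of its first two neighbors in the order. The first repeated vertex closes a simple cycle. At every processor of the cycle, we increase $Y_kx_{ik}$ by $\xi$ on the entering edge and decrease it by $\xi$ on the leaving edge. Every task stays fully assigned. If $(i,S)$ is open, then $S$ contains the first two neighbors of $i$, so its load does not increase. We take the largest $\xi$ that keeps all variables in $[0,1]$.

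At the first moment when $(i,S)$ is not open, its load is at most its initial load. After that, at most one variable $x_{ik}$ with $k\in S$ changes, and it can raise the final load only if $k$ is assigned to $i$. This proves the claim when $A$ consists of all tasks of $S$ assigned to $i$. It follows for subsets, since deleting a task from $A$ does not increase $\sum_{A}Y_k-\max_AY_k$.\qed
\end{proof}

The first step of our algorithm is now as follows.

\begin{algorithm}[h!]
Algorithm \textsc{PricedRounding}
\begin{algorithmic}[1]
\State Solve $LP_1$ and compute the class $\ell(j)$ of every job.
\State Solve $LP_2$ and its dual, and compute the demands $Y_k$.
\State Order the tasks by \emph{non-increasing} class and round $x$ by Lemma~\ref{le:dgg}.
\State Return the assignment and the widths $\omega_j=2.416\,d_{\ell(j)}$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Analysis.}
Fix a processor $i$, and omit the index $i$ from $z$, $D$, $\mu$, $\beta$ and $c$. Put
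\[
\Gamma=0.531,\qquad g_\ell=D_\ell-D_{\ell-1}-z_\ell,\qquad R_\ell=\Gamma d_\ell-D_\ell.
\]
Here $g_\ell\ge0$ is the interest charged at class $\ell$, and $R_\ell$ is a reserve. The next lemma shows that the interest is large where the price falls quickly. It also shows that the reserve covers the fractional demand of all higher classes, which the rounding may replace by demand of lower classes.

\begin{lemma}\label{le:price}
For every $1\le\ell\le L$:\\[0.5ex]
(i) $\frac83g_\ell\ge\frac5{24}\,\eta\,d_{\ell-1}\,(\beta_\ell-\frac15)^+$, and\\[0.5ex]
(ii) $\sum_{q>\ell}z_q\,c_\ell/c_q\le R_\ell$.
\end{lemma}
\begin{proof}
Let $s=D_{\ell-1}/d_{\ell-1}$ and $h_b(s)=b(s-\frac12r_b)=b(s-\frac12)+\frac12r_b$. Constraint~\eqref{eq:debt} says that $g_\ell\ge\eta d_{\ell-1}h_b(s)$. Call $b$ \emph{active} if $\mu_{\ell b}>0$. An active $b$ satisfies this constraint with equality, and hence maximizes $h_b(s)$ over $\mathcal B$. The number $\beta_\ell$ is a convex combination of the active values. We compare two values $b,b'$ by the identity
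\begin{equation}\label{eq:kink}
h_{b'}(s)-h_b(s)=(b'-b)\Big(s-\frac12+\frac1{2(1+b)(1+b')}\Big).
\end{equation}

(i) By convexity, it suffices to show $\frac83h_b(s)\ge\frac5{24}(b-\frac15)^+$ for every active $b$. For $b\le\frac15$ this holds because $h_b(s)\ge h_0(s)=0$. For $b\ge\frac25$, let $b'=b-\frac15$. By~\eqref{eq:kink} we have $s-\frac12\ge-1/(2(1+b)(1+b'))$, so
\[
\tfrac83h_b(s)\ \ge\ \frac43\cdot\frac{b\,b'}{(1+b)(1+b')}.
\]
The right side is at least $\frac5{24}b'$ if $32b\ge(1+b)(5b+4)$. This last inequality holds at $b=\frac25$ and at $b=\frac{21}5$, and by convexity it holds in between.

(ii) Let $\Gamma'=\Gamma/(1-\eta)<0.5316$. We have $R_\ell+z_\ell=R_{\ell-1}+\eta d_{\ell-1}\Gamma'-g_\ell$. Moreover, $R_{\ell-1}=d_{\ell-1}(\Gamma-s)$ and $h_b(s)=h_b(\Gamma)-b(\Gamma-s)$. Hence every $b\in\mathcal B$ satisfies
\begin{equation}\label{eq:res}
R_\ell+z_\ell\ \le\ (1+\eta b)R_{\ell-1}+\eta\,d_{\ell-1}\big(\Gamma'-h_b(\Gamma)\big).
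\end{equation}
For $b=\frac{21}5$ the last term is negative, since $h_b(\Gamma)=0.1302+\frac{21}{52}>0.534$. As $R_L\ge0$ by~\eqref{eq:cap}, downward induction shows that all reserves are non-negative. In particular, $s\le\Gamma$.

We claim that every active $b$ satisfies
\begin{equation}\label{eq:active}
\Gamma'-h_b(\Gamma)\le\tfrac95(\Gamma-s).
\end{equation}
For $b=\frac{21}5$ the left side is negative and the right side is not. Otherwise put $u=1+b\ge1$. Then~\eqref{eq:kink} with $b'=b+\frac15$ gives $\Gamma-s\ge0.031+1/(2u(u+0.2))$. Since $h_b(\Gamma)=0.031(u-1)+\frac12-\frac1{2u}$, we get
\begin{align*}
\tfrac95(\Gamma-s)-\Gamma'+h_b(\Gamma)
&\ \ge\ 0.031u-0.0068-\frac{u-1.6}{2u(u+0.2)}\\
&\ \ge\ 0.03(u-0.2)-\frac{u-1.6}{2u(u+0.2)}\\
&\ =\ \frac{0.06u^3+1.6-1.0024u}{2u(u+0.2)}.
\end{align*}
By the AM--GM inequality, $0.06u^3+0.8+0.8\ge3(0.0384)^{1/3}u>1.01u$. This proves~\eqref{eq:active}.

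Insert~\eqref{eq:active} into~\eqref{eq:res} and average over the active $b$. This gives
\[
R_\ell+z_\ell\le(1+\eta\beta_\ell+\tfrac95\eta)R_{\ell-1}\le\gamma(1+\eta\beta_\ell)R_{\ell-1}.
\]
This holds for every class. By~\eqref{eq:conv}, we obtain $z_q/c_q\le R_{q-1}/c_{q-1}-R_q/c_q$ for all $2\le q\le L$. Summing over $q>\ell$ and using $R_L\ge0$ proves (ii).\qed
\end{proof}

The error term of Lemma~\ref{le:dgg} may be attained by different tasks for different segments, and each of these tasks adds to the real load. The next lemma bounds one such contribution by a quantity that telescopes. This is where the padding is used.

\begin{lemma}\label{le:leak}
Let $(i,k)$ be an allowed pair with $\ell(k)=\ell$, and let $1\le\ell'<\ell$. Then
\[
p_{ik}-f_{ik}\,\frac{c_{\ell'}}{c_\ell}\ \le\ d_\ell-d_{\ell'}+\frac83\sum_{q=\ell'+1}^{\ell}g_q.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:rho}
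\rho^2\sqrt{2-\rho^6}\ \ge\ 1-\frac56\Big(\frac1\rho-1\Big)\qquad\text{for }0<\rho\le1.
\end{equation}
If $\rho\le\frac45$, then $\sqrt{2-\rho^6}\ge1.318$, and the AM--GM inequality gives
\[
1.318\rho^2+\frac5{12\rho}+\frac5{12\rho}\ \ge\ 3\Big(1.318\cdot\frac{25}{144}\Big)^{1/3}>\frac{11}6.
\]
On $[\frac45,1]$, the function $\rho^{7/3}(2-\rho^6)$ is log-concave. It exceeds $0.59\cdot1.73>1$ at $\frac45$ and equals $1$ at $1$, so it is at least $1$ on the whole interval. There the left side of~\eqref{eq:rho} is thus at least $\rho^{5/6}=(1/\rho)^{-5/6}$, and~\eqref{eq:rho} follows from Bernoulli's inequality.

Next we bound $c_{\ell'}/c_\ell$. Let $a_q=\frac14(\beta_q-\frac15)^+\in[0,1]$. Define $v_{\ell'}=d_{\ell'}$ and $v_q=(1+\eta a_q)v_{q-1}$ for $\ell'<q\le\ell$. Then $d_{\ell'}\le v_q\le d_q$, and Lemma~\ref{le:price}(i) gives
\begin{equation}\label{eq:v}
\frac56(v_\ell-d_{\ell'})\ \le\ \frac56\sum_{q=\ell'+1}^\ell\eta\,a_q\,d_{q-1}\ \le\ \frac83\sum_{q=\ell'+1}^\ell g_q.
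\end{equation}
By~\eqref{eq:conv},
\[
\frac{c_q}{c_{q-1}}\le(1+\tfrac95\eta)(1+\tfrac15\eta)(1+4\eta a_q)\le(1-\eta)^{-2}(1+\eta a_q)^4.
\]
Put $\sigma=d_{\ell'}/d_\ell$ and $\rho=d_{\ell'}/v_\ell$, so that $\sigma\le\rho\le1$. Multiplying the last inequality over $q$ gives $c_{\ell'}/c_\ell\ge\alpha$, where $\alpha=\sigma^2\rho^4\le\rho^6$.

Finally, write $p_{ik}=(1-\theta)d_\ell$ with $0<\theta<1$. Then $f_{ik}=d_\ell(1-\theta^2)/(2\theta)$. By the AM--GM inequality and~\eqref{eq:rho},
\begin{align*}
\frac{p_{ik}-\alpha f_{ik}}{d_\ell}
&=1-\theta\Big(1-\frac\alpha2\Big)-\frac{\alpha}{2\theta}
\ \le\ 1-\sqrt{\alpha(2-\alpha)}\\
&\le1-\sigma\rho^2\sqrt{2-\rho^6}
\ \le\ 1-\sigma+\frac56\Big(\frac\sigma\rho-\sigma\Big).
\end{align*}
That is, $p_{ik}-\alpha f_{ik}\le d_\ell-d_{\ell'}+\frac56(v_\ell-d_{\ell'})$. The lemma follows from~\eqref{eq:v}.\qed
\end{proof}

The interest appears with opposite signs in the two parts of the load, and it cancels when we add them.

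\begin{theorem}\label{thm:tasks}
Algorithm \textsc{PricedRounding} computes in polynomial time an assignment and valid widths with $\sum_jw_j\omega_j\le\frac{31}8\OPT_0$. In particular, it gives a $31/8$-approximation for the non-preemptive scheduling of orders, all available at time zero, on unrelated processors.
\end{theorem}
\begin{proof}
Both LPs have polynomial size, since $L=O(1+\log t_{\max})$. By~\eqref{eq:class} and Lemma~\ref{le:lp1},
\[
\sum_jw_j\omega_j\le\frac{2.416\cdot1.6}{(1-\eta)^2}\,\OPT_0\le\frac{31}8\OPT_0.
\]

To prove validity, fix a processor $i$ and a class $\ell$. Let $A$ be the set of tasks of class at most $\ell$ assigned to $i$. We must show that $\sum_{k\in A}p_{ik}\le2.416\,d_\ell$, and we may assume $A\ne\emptyset$. Let $A_q=\{k\in A:\ell(k)\ge q\}$, and let $M_q$ be the largest demand in $A_q$, or $0$ if $A_q$ is empty. The tasks of class at least $q$ form an initial segment of our order. So Lemma~\ref{le:dgg} and~\eqref{eq:conv} give
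\[
\sum_{k\in A_q}Y_k\ \le\ \frac83\sum_{q'\ge q}\frac{z_{q'}}{c_{q'}}+M_q.
\]
Set $c_0=0$, multiply by $c_q-c_{q-1}\ge0$, and sum over $q=1,\dots,\ell$. By~\eqref{eq:conv} and Lemma~\ref{le:price}(ii),
\begin{align}
\sum_{k\in A}f_{ik}
&\le\frac83\Big(\sum_{q\le\ell}z_q+\sum_{q>\ell}z_q\frac{c_\ell}{c_q}\Big)+\sum_{q=1}^{\ell}(c_q-c_{q-1})M_q\notag\\
&\le\frac83\Big(\Gamma d_\ell-\sum_{q\le\ell}g_q\Big)+\sum_{q=1}^{\ell}(c_q-c_{q-1})M_q,\label{eq:padded}
\end{align}
where we used $\sum_{q\le\ell}z_q=D_\ell-\sum_{q\le\ell}g_q$.

Let $\ell_0=0$. For $h=1,2,\dots$, let $k_h$ be a task of largest demand among the tasks of $A$ of class greater than $\ell_{h-1}$, and let $\ell_h$ be its class. We stop when there is no such task. Then $M_q=Y_{k_h}$ for $\ell_{h-1}<q\le\ell_h$, and $M_q=0$ beyond the last $\ell_h$. By~\eqref{eq:conv}, the last sum in~\eqref{eq:padded} equals $\sum_hf_{ik_h}(1-c_{\ell_{h-1}}/c_{\ell_h})$. Also,
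\[
\sum_{k\in A}p_{ik}\le\sum_{k\in A}f_{ik}-\sum_h(f_{ik_h}-p_{ik_h}).
\]
Therefore
\[
\sum_{k\in A}p_{ik}\ \le\ \frac83\Big(\Gamma d_\ell-\sum_{q\le\ell}g_q\Big)+\sum_h\Big(p_{ik_h}-f_{ik_h}\frac{c_{\ell_{h-1}}}{c_{\ell_h}}\Big).
\]
The term with $h=1$ is $p_{ik_1}<d_{\ell_1}$, and Lemma~\ref{le:leak} bounds each of the others. So the sum over $h$ is at most $d_\ell+\frac83\sum_{q\le\ell}g_q$. We conclude that
\[
\sum_{k\in A}p_{ik}\le\Big(\frac83\Gamma+1\Big)d_\ell=2.416\,d_\ell.
\]

For the last claim of the theorem, let each processor run its tasks in non-decreasing order of width. Every job $j$ then ends by time $\omega_j$.\qed
\end{proof}

\subsection{Merging the two stages}

We restore the precedence constraints as in~\cite{MDKS11,FMZZ13}, by using the width of a job as the release time of its Reduce tasks.

\begin{algorithm}[h!]
Algorithm \textsc{Merge}
\begin{algorithmic}[1]
\State Run \textsc{PricedRounding} on the set of all Map and Reduce tasks.
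\State On each Map processor, run the assigned tasks in non-decreasing order of width, without idle time.
\State On each Reduce processor, run the assigned tasks in non-decreasing order of width. Start each as early as possible, but not before its width.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mr}
Algorithm \textsc{Merge} is a $31/4$-approximation for the Map-Reduce scheduling problem with disjoint Map and Reduce processors.
\end{theorem}
\begin{proof}
By validity, the Map tasks of job $j$ end by time $\omega_j$. Its Reduce tasks do not start before $\omega_j$, so the schedule is feasible. Consider a Reduce task $k$ of job $j$. At time $\omega_j$, both $k$ and all tasks that precede it on its processor have been released. From then on the processor is not idle until $k$ has ended. By validity, these tasks have total processing time at most $\omega_j$. Hence $C_j\le2\omega_j$, and Theorem~\ref{thm:tasks} gives $\sum_jw_jC_j\le\frac{31}4\OPT_0\le\frac{31}4\OPT$.\qed
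\end{proof}

\noindent{\em Remark.}
If a processor may serve both stages, we obtain the ratio $31/2$. Release the Map tasks of job $j$ at time $\omega_j$ and its Reduce tasks at time $2\omega_j$. Let each processor run its tasks in order of release, each as early as possible. The tasks released by time $T$ have width at most $T$. By the argument above, a task released at time $T$ therefore ends by $2T$. So the schedule is feasible and $C_j\le4\omega_j$.

\subsection{A lower bound}

The hardness proofs for concurrent open shop~\cite{BK10,SS13} turn the vertices of a hypergraph into jobs and its edges into processors. We use two copies of this construction, one per stage, and the following result of Guruswami and Lee~\cite{GL15}.

For all integers $Q,K\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following two cases for a $QK$-uniform hypergraph with positive vertex weights of total $1$.
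\begin{itemize}
\item[(a)] The vertices can be colored with $K$ colors so that every color occurs at least $Q-1$ times in every edge.
\item[(b)] Every vertex set of weight at least $\delta$ contains an edge.
\end{itemize}

We say that the tasks are \emph{preassigned} if each may run on only one processor.

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$, it is NP-hard to approximate the Map-Reduce scheduling problem within a factor of $4-\epsilon$, even for preassigned tasks of unit length. For preassigned tasks on disjoint Map and Reduce processors, there is a $4$-approximation.
\end{theorem}
\begin{proof}
Create a job for each vertex, with the same weight. For each edge, create a Map processor and a Reduce processor, and give every job of the edge one unit task on each of them. An isolated vertex receives a private pair of processors, with one unit task on each.

In case (a), a color occurs at most $B=QK-(K-1)(Q-1)=Q+K-1$ times in an edge. Number the colors $1,\dots,K$ by non-increasing weight. Run the Map tasks of color $h$ during $[(h-1)B,hB]$ and its Reduce tasks during $[hB,(h+1)B]$. The weighted average of $h$ is at most $(K+1)/2$, so $\OPT\le B(K+3)/2$.

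In case (b), take any schedule. Let $U_1$ be the set of jobs whose Map tasks all end strictly before time $QK$. Let $U_2$ be the set of the other jobs with $C_j<2QK$. The set $U_1$ contains no edge, because the Map processor of an edge has $QK$ units of work. The set $U_2$ contains no edge either, because its Reduce tasks start at time $QK$ or later. Hence $\OPT\ge(1-2\delta)\,2QK$.

For $Q=K^2$, the ratio of the two bounds tends to $4$ as $K\to\infty$ and $\delta\to0$.

For the upper bound, drop the precedence constraints and apply the $2$-approximation for concurrent open shop~\cite{MQSSU10} to all tasks together. The job completion times of this schedule are valid widths. Steps 2 and 3 of \textsc{Merge} then lose a factor of $2$, as in Theorem~\ref{thm:mr}.\qed
\end{proof}

\section{Map-Shuffle-Reduce scheduling problem}\label{sec:msr}

We now add the data shuffle, as modeled in~\cite{FMZZ13}. For every Map task $k'$ and every Reduce task $k$ of the same job there is a \emph{Shuffle task}. Its length is an integer $t_{k'k}\ge0$ that does not depend on the processors. It runs without interruption, after $k'$ has ended and before $k$ starts. The Map and Reduce processors are disjoint, and $\OPT$ now denotes the optimum with Shuffle tasks.

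Following~\cite{FMZZ13}, we join each Reduce task $k$ and its Shuffle tasks into one \emph{block}, with the Shuffle tasks first. On a Reduce processor $i$, the block has length $p_{ik}+\sum_{k'}t_{k'k}$. Let $\mathcal I'$ be the Map-Reduce instance whose Reduce tasks are these blocks.

\subsection{Shuffle Tasks on the Reduce Processors}

In the first variant, a Shuffle task runs on the processor of its Reduce task. Every feasible schedule of $\mathcal I'$ is then feasible for the given instance, at the same cost.

\begin{theorem}\label{thm:msr}
If the Shuffle tasks run on their Reduce processors, then Algorithm \textsc{Merge} applied to $\mathcal I'$ is a $31/4$-approximation for the Map-Shuffle-Reduce scheduling problem.
\end{theorem}
\begin{proof}
By the proof of Theorem~\ref{thm:mr}, it suffices to show that $\OPT_0(\mathcal I')\le\OPT$. Take an optimal schedule, and keep its assignment and its schedule of the Map tasks. On each Reduce processor, run the blocks from time zero without idle time, in the order of their Reduce tasks. Suppose that Reduce task $k$ originally ended at time $C$. By that time its processor had performed all the work in the block of $k$ and in the preceding blocks. So the block of $k$ now ends by time $C$.\qed
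\end{proof}

\subsection{Shuffle Tasks on Separate Input Processors}

In the second variant, each Reduce processor $i$ has its own \emph{input processor}. It runs, one at a time, the Shuffle tasks of the Reduce tasks assigned to $i$. A feasible schedule of $\mathcal I'$ again gives a feasible schedule at the same cost, by moving the first part of each block to the input processor. Let $\mathcal I''$ be obtained from $\mathcal I'$ by doubling the processing times of all Map tasks. The next lemma is essentially Lemma~2 of~\cite{FMZZ13}.

\begin{lemma}\label{le:input}
$\OPT_0(\mathcal I'')\le2\,\OPT$.
\end{lemma}
\begin{proof}
Take an optimal schedule, stretch its Map part by a factor of $2$, and arrange the blocks as in the previous proof. Suppose that Reduce task $k$ originally ended at time $C$. The work in the block of $k$ and in the preceding blocks had then been performed by two processors within time $C$. So the block of $k$ ends by time $2C$.\qed
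\end{proof}

\begin{corollary}
If the Shuffle tasks run on separate input processors, then the Map-Shuffle-Reduce scheduling problem has a $93/8$-approximation.
\end{corollary}
\begin{proof}
Run \textsc{PricedRounding} on $\mathcal I''$. By Theorem~\ref{thm:tasks} and Lemma~\ref{le:input}, we have $\sum_jw_j\omega_j\le\frac{31}4\OPT$. Run the Map tasks, with their true lengths, in order of width. Those of job $j$ end by time $\omega_j/2$. Release the blocks of $j$ at time $\omega_j/2$, and run the blocks in order of width. As in Theorem~\ref{thm:mr}, they end at most $\omega_j$ after their release. Hence $C_j\le\frac32\omega_j$.\qed
\end{proof}

\section{Conclusions}

Unless $\mathrm P=\mathrm{NP}$, the best ratio for Map-Reduce scheduling on disjoint sets of unrelated processors lies between $4$ and $7.75$, and it is exactly $4$ for preassigned tasks. The gap for unrelated processors remains open. Our relaxation ignores the precedence constraints, so it does not see that a job with long Map tasks and long Reduce tasks must pay for both. Using this fact seems a natural way to narrow the gap.

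It would also be interesting to extend the rounding to release dates, and to obtain small ratios for jobs with several rounds~\cite{FMPVZ16}.

\end{document}
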